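# Locality Sensitive Hashing for $p$-Exponential Kernels on All of $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel is *LSHable* if it is exactly the collision probability of a random hash function that can be sampled, stored and evaluated. Gorodissky and Wagner proved that $\exp(-\|x-y\|_p/\sigma)$, for $1<p\le2$, is LSHable on $[-1,1]^d$ in time $O(d^2/\sigma)$. They asked whether the restriction to bounded regions can be removed. We remove it for every $1<p\le 2$. Our *anchored mosaic LSH* is exact on all of $\mathbb R^d$. It is sampled in polynomial time and hashes any point in expected time $\tilde O(d^{3-1/p})$, whatever the bandwidth. The construction extends to $\exp(-\|x-y\|)$ for every norm that makes this kernel positive definite. It yields private and relative-error density estimation with no assumption on the range of the data.

## 1 Introduction

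Many fast algorithms for high-dimensional kernel density estimation (KDE) replace kernel evaluations by hash collisions [1, 5, 18]. They rest on the following notion [4, 7].

**Definition 1.1 (kernel LSH).** An *LSH scheme* for a kernel $\mathbf k$ on $\mathcal X$ is a random function $h$ on $\mathcal X$ such that
$$\Pr[h(x)=h(y)]=\mathbf k(x,y)\qquad\text{for all }x,y\in\mathcal X.$$
It comes with one algorithm that samples a finite description of $h$, and another that evaluates $h$ from this description.

Random binning [15] is such a scheme for $\exp(-\|x-y\|_1/\sigma)$ on $\mathbb R^d$. For $p\in(1,2]$, the mosaic LSH of Gorodissky and Wagner [7] handles $\exp(-\|x-y\|_p/\sigma)$ on a cube $[-D,D]^d$ fixed in advance. Its cost is $O(d^2D/\sigma)$, which is exponential in the number of bits of $D/\sigma$. Unbounded domains are left open in [7].

**Our results.** We remove the dependence on both $D$ and $\sigma$. Throughout, $p$ is fixed and $\tilde O$ hides powers of $\log d$.

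**Theorem 1.2.** *For every $p\in(1,2]$ and $\sigma>0$, the kernel $\exp(-\|x-y\|_p/\sigma)$ has an LSH scheme on all of $\mathbb R^d$. For every $x\in\mathbb R^d$, evaluating $h(x)$ takes expected time $\tilde O(d^{3-1/p})$. Sampling $h$ takes expected time $\tilde O(d^3)$ if $p<2$, and $\tilde O(d^{15/4})$ if $p=2$.*

In the evaluation time, the factor $D/\sigma$ of [7] is thus replaced by $\tilde O(d^{1-1/p})\le\tilde O(\sqrt d)$. Our method also determines all norms whose exponential kernel can be hashed.

**Theorem 1.3.** *For a norm $\|\cdot\|$ on $\mathbb R^d$, the following are equivalent:*

1. *$e^{-\|x-y\|}$ is positive definite.*
2. *The norm embeds isometrically into $L_1$.*
3. *$e^{-\|x-y\|}$ is the collision probability of a finitely described random hash function on $\mathbb R^d$.*

*Such a norm can be written as $\|u\|=\mathbb E|\theta^TUu|$, where $U$ is an invertible matrix and $\theta$ is a random unit vector with $\mathbb E\theta\theta^T=\mathrm{Id}/d$. Given $U$ and an $O(d)$-time sampler for $\theta$, the expected evaluation and sampling times are $\tilde O(d^3)$ and $\tilde O(d^{9/2})$.*

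| Norm | Domain | Evaluation time | Reference |
|---|---|---|---|
| $\ell_1$ | $\mathbb R^d$ | $O(d)$ | [15] |
| $\ell_p$, $1<p\le2$ | $[-D,D]^d$ | $O(d^2D/\sigma)$ | [7] |
| $\ell_p$, $1<p\le2$ | $\mathbb R^d$ | $\tilde O(d^{3-1/p})$ | Theorem 1.2 |
| Any subspace of $L_1$ | $\mathbb R^d$ | $\tilde O(d^3)$ | Theorem 1.3 |

*Table 1: Exact LSH schemes for exponential kernels.*

Since the cost does not depend on the bandwidth, we may draw any random scale $\Lambda\ge0$ and hash $\Lambda x$. The bounds of Theorem 1.2 therefore also hold for $\exp(-\|x-y\|_p^\alpha)$ with $0<\alpha<1$, by taking $\Lambda$ positive $\alpha$-stable. Here $\mathbb E\Lambda=\infty$, so the same mixture of mosaic LSHs has infinite expected cost even on a cube. Section 3 gives applications to KDE.

### 1.1 Background and Related Work

**Kernel LSH.** The closest work is [7]. We take from it the use of Poisson hyperplanes for hashing, and its sampler for $\ell_1$-biased $p$-stable vectors. Grids along random directions go back to Datar et al. [6]. They are defined on all of $\mathbb R^d$, but their collision probability is not exponential. Random Fourier features estimate the Euclidean exponential kernel without bias, even in near-linear time [10], but they are not hash functions.

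**Random tessellations.** STIT tessellations [12] have exponential collision probabilities on all of $\mathbb R^d$ [13], but they consist of infinitely many independent cuts. A uniformly rotated Mondrian process gives a different isotropic kernel [14]. Our hierarchy starts from infinitely coarse scales, as does the global construction of STIT in [11].

**Other tools.** Recentering random hyperplanes at a running estimate of the input is an idea from adaptive one-bit compressed sensing [2]. We also use Huber's Bernoulli factory [8].

### 1.2 Our Techniques

A natural attempt is to cut $\mathbb R^d$ into bounded cells by random grids, translate each cell to the origin, and apply a mosaic there. A Poisson number of grids of spacing $W$ reproduces the kernel for pairs at distance at most $W$. Farther pairs collide too often, because two crossings of the same grid count only once.

This error is harmless if something else separates all those pairs. We therefore build *layers* $j=1,2,\ldots$ with spacings $W_j=4^jW_0$. Layer $j$ is exact up to distance $W_j$. Except with probability $8^{-j}$, *all* its cells have diameter at most $W_{j-1}$, so it hides the error of the layer below. We drop the layers below the last one that fails. A telescoping identity shows that the result is exact at every distance.

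Infinitely many layers remain. However, the layers above the last failure are translation invariant in law, so we may first move the input into a bounded ball. Only finitely many layers cut this ball, and we can sample those without looking at the others.

The layers supply only part of the hyperplane intensity that the kernel requires. Poisson hyperplanes supply the rest. We apply them in rounds and recenter after each round, so that each input is tested against only $\tilde O(d^{2-1/p})$ of them.

## 2 The Anchored Mosaic LSH

### 2.1 Preliminaries

**Model.** As is usual for random binning, real arithmetic, floors, elementary functions and draws from standard scalar distributions have unit cost. We assume $d\ge2$. We write $\mathbb E[Y;G]$ for $\mathbb E[Y\mathbf 1_G]$.

**Directions.** Let $\|\cdot\|_\circ$ be either $\|\cdot\|_2$ or $\|\cdot\|_\infty$, and let $B(r)$ be its closed ball of radius $r$ about the origin. Let $\mu$ be a distribution of vectors $\theta$, samplable in expected time $O(d)$, with $|\theta^Tu|\le\|u\|_\circ$ for all $u$. Put
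$$N(u)=\mathbb E_{\theta\sim\mu}|\theta^Tu|.$$
We construct a scheme for $e^{-N(x-y)}$. Other bandwidths are obtained by scaling the input.

**Poisson hyperplanes.** A hyperplane is a pair $(\theta,s)$ with offset $s\in\mathbb R$. Let $\nu$ be the product of $\mu$ and Lebesgue measure. A *PHP of rate $t$* is a Poisson process with intensity $t\nu$. Define
$$\chi_{\theta,s}(v)=\mathbf 1\{\theta^Tv\ge s\}-\mathbf 1\{0\ge s\},$$
and let $\mathrm{Sep}(v,v')$ be the set of hyperplanes with $\chi_{\theta,s}(v)\ne\chi_{\theta,s}(v')$. Then
$$\nu(\mathrm{Sep}(v,v'))=N(v-v'),\qquad \int\chi_{\theta,s}(v)\,ds=\theta^Tv,\qquad \chi_{\theta,s}(v)=0\ \text{ if }|s|>\|v\|_\circ. \tag{1}$$

**Two conditions.** Fix a set $A$ of directions, with membership decidable in time $O(d)$, and put $\beta=\mu(A)$. Let $\mu_A$ be the law of $\theta\,\mathbf 1\{\theta\in A\}$. A *group* is an $m\times d$ matrix with independent rows from $\mu_A$. The construction uses the following two conditions, which we verify in the appendices.

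**(F)** There is a test, running in time $T\ge md$, that accepts a group with probability at least $3/4$. For each accepted group $\Theta$ it returns $d\times m$ matrices $P$ and $C$, whose columns vanish at the zero rows of $\Theta$, such that:

- **(F1)** $P\Theta=\mathrm{Id}$, and $\|P\zeta\|_\circ\le\kappa\|\zeta\|_\infty$ for all $\zeta$.
- **(F2)** If $v\in B(1)$ and $\xi\in\{\pm1\}^m$ satisfy $\xi_i(\Theta v)_i\ge-\tau$ for all $i$, then $v-C\xi\in B(1-\gamma)$.

**(E)** Jointly with $\theta$, we can sample a vector $f\in\mathbb R^d$ in expected time $O(d)$ with the following property. For all $v$ and $t>0$, the sum $\hat v=t^{-1}\sum\chi_{\theta,s}(v)f$ over a PHP of rate $t$ satisfies
$$\mathbb E\|v-\hat v\|_\circ\le\|v\|_\circ/4+Q/t.$$

Here $\kappa,Q\ge1$ and $\gamma,\tau\in(0,1)$. We assume that $m,\kappa,1/\gamma,1/\tau$ are at most polynomial in $d$.

The acceptance probability in (F) may be unknown. We replace acceptance by an event of known probability.

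**Lemma 2.1 (marking).** *There is a randomized procedure, with expected time $O(T)$, that marks only accepted groups and marks a random group with probability exactly $1/2$.*

*Proof.* Let $q\ge3/4$ be the acceptance probability. Huber [8, Theorem 1] turns coins of unknown bias $a$ into a coin of bias $ca$ whenever $c>1$ and $ca\le1-\epsilon$, using at most $9.5c/\epsilon$ flips in expectation. By testing fresh groups, we can therefore flip coins of bias $2(1-q)\le 1/2$. Draw $k\ge0$ with probability $2^{-k-1}$ and flip $k$ such coins. All are heads with probability $\frac12\sum_k(1-q)^k=1/(2q)$. Mark the given group if this happens and the group is accepted. ∎

### 2.2 Stages

A *stage* $S$ has a spacing $W$, an integer size $\ell\ge1$, and an interval $\mathcal O$ of offsets. There are two types.

- An *anchoring* stage has $\mathcal O=[0,W)$.
- A *shrinking* stage has $\mathcal O=[-\tau W/8,\tau W/8]$, and also a radius $r\ge W/8$.

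The stage draws $n\sim\mathrm{Poisson}(2m\ell)$ independent *cuts* $(\theta,s)$, with $\theta\sim\mu_A$ and $s$ independent and uniform in $\mathcal O$. The *label* of an input $v$ is the list of integers $\lfloor(\theta^Tv-s)/W\rfloor$. Cuts with $\theta=0$ give constant entries and are skipped during evaluation.

If $n\ge m\ell$, we split the first $m\ell$ directions into $\ell$ groups and apply Lemma 2.1 to each. The stage *succeeds* if $m\ell\le n\le4m\ell$ and some group is marked. Success does not depend on the offsets.

A stage also outputs a point. A failed stage outputs $v$. In a successful stage, let $\Theta$ be the first marked group, with offsets $\mathbf s$ and label entries $\mathbf z$. The output is
$$v-P(\mathbf s+W\mathbf z)\quad\text{(anchoring)},\qquad v-rC\xi\quad\text{(shrinking)},$$
where $\xi_i=1$ if $z_i\ge0$ and $\xi_i=-1$ otherwise. In every case, inputs with equal labels are translated by the same vector.

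We must track how much hyperplane intensity a stage supplies. Its *rate* is $t_S=2m\ell/|\mathcal O|$, and its *territory* is $\mathcal T_S=A\times(\mathcal O+W\mathbb Z)$. For a pair of inputs $v,v'$, put
$$a_S=t_S\,\nu\big(\mathcal T_S\cap\mathrm{Sep}(v,v')\big)\le t_SN(v-v').$$
The *weight* $X_S$ of the stage is $e^{a_S}$ if the two labels agree, and $0$ otherwise. The weight of a collection of stages is the product of their weights.

**Lemma 2.2.**

1. *A stage fails with probability at most $3e^{-\ell/4}$.*
2. *A successful anchoring stage maps $\mathbb R^d$ into $B(\kappa W)$. A successful shrinking stage maps $B(r)$ into $B((1-\gamma)r)$.*
3. *If $\|v-v'\|_\circ\le W$, then $\mathbb EX_S=1$.*

*Proof.* (1) By the Poisson Chernoff bounds, the failure probability is at most $e^{-m\ell/4}+e^{-2m\ell/3}+2^{-\ell}$.

(2) The anchoring output equals $P(\Theta v-\mathbf s-W\mathbf z)$. The vector in parentheses has entries in $[0,W)$, so (F1) applies. For shrinking, we have $\xi_i((\Theta v)_i-s_i)\ge0$. Hence $\xi_i(\Theta v)_i\ge-\tau W/8\ge-\tau r$, and (F2) applies to $v/r$.

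(3) The nonzero cuts form a Poisson process with intensity $t_S\nu$ on $A\times\mathcal O$. A cut $(\theta,s)$ distinguishes the inputs exactly when $(\theta,s+kW)\in\mathrm{Sep}(v,v')$ for some integer $k$. There is at most one such $k$, because $|\theta^T(v-v')|\le W$. So the number of distinguishing cuts is Poisson with mean $a_S$, and the labels agree with probability $e^{-a_S}$. ∎

### 2.3 An Infinite Hierarchy of Layers

Let $K$ be the least integer with $\kappa(1-\gamma)^K\le1/8$, so that $K=\tilde O(1/\gamma)$. Put
$$L=\lceil4\ln(24(K+1))\rceil,\qquad W_j=4^j\cdot12(K+1)mL/\tau\quad(j\ge0).$$

For $j\ge1$, *layer $j$* consists of an anchoring stage followed by $K$ shrinking stages. Each stage receives the output of the previous one. All have spacing $W_j$ and size $jL$. The $k$-th shrinking stage has radius $\kappa W_j(1-\gamma)^{k-1}>W_j/8$. All stages of all layers are independent.

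A layer is *good* if all its stages succeed, and *bad* otherwise. By Lemma 2.2(1),
$$\Pr[\text{layer }j\text{ is bad}]\le3(K+1)e^{-jL/4}\le8^{-j}. \tag{2}$$

**Lemma 2.3.** *Let $Y$ be the weight of layer $j$ on two fixed inputs with difference $u$, and let $g_j=\mathbb E[Y;\text{good}]$.*

1. *$g_j$ depends on the inputs only through $u$.*
2. *If $\|u\|_\circ>W_{j-1}$, then $Y=0$ whenever the layer is good.*
3. *If $\|u\|_\circ\le W_j$, then $\mathbb E[Y;\text{bad}]=1-g_j$.*

*Proof.* (1) Translate both inputs by a vector $c$, and replace each offset $s$ of the anchoring stage by $(s+\theta^Tc)\bmod W_j$. This preserves the law of the layer and its goodness. It also preserves agreement of the anchoring labels, and the remainders $\Theta v-\mathbf s-W_j\mathbf z$. In a good layer, the later stages therefore receive the same inputs as before. The anchoring stage has territory $A\times\mathbb R$, so its $a_S$ depends only on $u$.

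(2) By Lemma 2.2(2), a good layer maps $\mathbb R^d$ into $B(W_j/8)$. If all labels agree, the two outputs differ by $u$. Hence $\|u\|_\circ\le W_j/4=W_{j-1}$.

(3) The difference remains $u$ as long as the labels agree. Applying Lemma 2.2(3) stage by stage gives $\mathbb EY=1$. ∎

Let $J$ be the largest index of a bad layer, with $J=0$ if there is none. By (2), $J$ is almost surely finite.

The *base* is a sequence of fresh anchoring stages of size $L$ and spacings $2W_J,4W_J,8W_J,\ldots$. It stops at the first successful stage, whose index we call $I$. It maps each $x\in\mathbb R^d$ to a point
$$v_0(x)\in B(w),\qquad w=\kappa2^IW_J.$$
Each attempt fails with probability at most $1/8$. Together with (2), this gives
$$\mathbb Ew=O(\kappa W_0). \tag{3}$$

The *stages in use* are those of the base and those of the layers $j\ge\max(J,1)$. Each of these layers is run separately on the input $v_0(x)$. The total rate of layer $j$ is at most
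$$8(K+1)mLj/(\tau W_j)=\tfrac23j4^{-j},$$
and that of the base is at most $2mL/W_0\le1/6$. Hence
$$\sum_{S\text{ in use}}t_S\le\tfrac8{27}+\tfrac16<\tfrac12. \tag{4}$$

The next lemma extends Lemma 2.2(3) to all distances.

**Lemma 2.4.** *For all $x,y\in\mathbb R^d$, the weight $X$ of the stages in use satisfies $\mathbb EX=1$.*

*Proof.* Let $u=x-y$. By the rate bounds above, every product of weights in this proof is at most $e^{N(u)/2}$. This justifies optional stopping and passage to infinite products. By Lemma 2.3, $g_j\in[0,1]$ for all $j$. Put $\Pi_k=\prod_{j>k}g_j$ for $k\ge0$, and $\Pi_{-1}=0$. We claim that
$$\mathbb E[X;J=k]=\Pi_k-\Pi_{k-1}. \tag{5}$$

Suppose first that $\|u\|_\circ>W_k$. When $J=k$, layer $k+1$ is good. Lemma 2.3(2) then gives $X=0$ and $g_{k+1}=0$, so both sides of (5) vanish.

Now suppose that $\|u\|_\circ\le W_k$. Generate the base with spacings $2^iW_k$ independently of the layers. By Lemma 2.2(3), its running weight is a martingale, so its final weight has mean $1$. Condition on this base. If its weight is nonzero, then $v_0(x)-v_0(y)=u$.

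The event $J=k$ says that all layers above $k$ are good and, if $k\ge1$, that layer $k$ is bad. By independence and Lemma 2.3, the layers contribute the factor $(1-g_k)\Pi_k$ if $k\ge1$, and $\Pi_0$ if $k=0$. This factor equals $\Pi_k-\Pi_{k-1}$ and does not depend on the base, which proves (5).

Summing (5) gives $\mathbb EX=\lim_k\Pi_k$. For all large $j$, Lemma 2.3(3) and (2) give $1-g_j\le8^{-j}e^{N(u)/2}$. This is summable, so the limit is $1$. ∎

### 2.4 Completing the Kernel with PHPs

We now supply the remaining intensity. Let $R=\lceil\log_2w\rceil$, so $R\ge2$. We maintain a center $c\in B(w)$, initially $0$, and work with $v=v_0(x)-c\in B(2w)$. By (1), only hyperplanes with $|s|\le2w$ matter. We store these in increasing order of $|s|$.

**Recentering rounds.** For $t=2^{-R},2^{-R+1},\ldots,1/4$, use a fresh PHP of rate $t$. The label of the round is the list of its hyperplanes with $\chi_{\theta,s}(v)\ne0$. This label determines the vector $\hat v$ of (E). Replace $c$ by the Euclidean projection of $c+\hat v$ onto $B(w)$. Let $v_*(x)$ be the value of $v$ after these rounds.

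**Final round.** Use a fresh PHP of rate $t_*=\frac12+2^{-R}$, so that the rates of all rounds sum to $1$. Give each hyperplane an independent *tag*. The tag is the stage $S$ in use with probability $t_S/t_*$, and is empty with the remaining probability. This is possible by (4).

Let $v_S(x)$ be the input that $S$ receives when $x$ is hashed. A hyperplane with tag $S$ is *ignored for $x$* if
$$\big(\theta,\ s+\theta^T(v_S(x)-v_*(x))\big)\in\mathcal T_S. \tag{6}$$
The label of the final round lists the hyperplanes that are not ignored and have $\chi_{\theta,s}(v_*(x))\ne0$.

Let $h(x)$ consist of the labels of all stages in use and of all rounds.

**Lemma 2.5.** *For all $x,y\in\mathbb R^d$, we have $\Pr[h(x)=h(y)]=e^{-N(x-y)}$.*

*Proof.* Let $u=x-y$. Condition on all stages, and suppose that the labels of the stages in use agree. Then $v_0(x)-v_0(y)=u$ and $v_S(x)-v_S(y)=u$ for every $S$ in use. As long as the labels of the rounds agree, $x$ and $y$ have the same center. By (1), a recentering round of rate $t$ preserves agreement with conditional probability $e^{-tN(u)}$.

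If all these rounds agree, then $v_S(x)-v_*(x)=v_S(y)-v_*(y)$. So the same hyperplanes are ignored for both points. The shift of offsets in (6) preserves $\nu$ and maps $\mathrm{Sep}(v_*(x),v_*(y))$ onto $\mathrm{Sep}(v_S(x),v_S(y))$. The number of separating hyperplanes that are not ignored is therefore Poisson with mean $t_*N(u)-\sum_Sa_S$.

Thus the collision probability given the stages is $e^{-N(u)}X$. This also holds when some stage labels disagree, since both quantities are then $0$. Now apply Lemma 2.4. ∎

**Lemma 2.6.** *For every $x$, evaluating the rounds takes expected time $\tilde O(dQ)$.*

*Proof.* Condition on the stages. A round scans only the hyperplanes with $|s|\le\|v\|_\circ$, at cost $O(d)$ each. Their expected number is $2\rho$, where $\rho=t\,\mathbb E\|v\|_\circ$. Initially $\rho\le1$.

For both choices of $\|\cdot\|_\circ$, projection onto $B(w)$ does not increase the distance to $v_0(x)$. Since the rate doubles, (E) bounds the next value of $\rho$ by $\rho/2+2Q$. Hence $\rho\le4Q$ throughout, and $\mathbb E\|v_*(x)\|_\circ\le8Q$. Every round, including the final one, thus costs $O(dQ)$ in expectation. There are $R$ rounds, and $\mathbb ER=O(\log d)$ by (3). ∎

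### 2.5 Sampling the Hierarchy in Finite Time

**Lemma 2.7.** *In expected time $\tilde O(T/\gamma+d\kappa m/(\gamma\tau))$, we can sample a finite description of a function that induces the same partition of $\mathbb R^d$ as $h$. Evaluating its stages takes expected time $\tilde O(dm\beta/\gamma)$.*

*Proof.* We use two subroutines.

*(a) Infinitely many rare events.* Consider independent events indexed by $j\ge1$, with computable probabilities $\delta_j\le2^{j_0-j}$. Sample those with $j\le j_0$ directly. On the integers $j>j_0$, draw a Poisson process with means $\lambda_j=2^{j_0+1-j}$, which sum to $2$. Retain each occupied $j$ with probability $\delta_j/(1-e^{-\lambda_j})$. This ratio is at most $1$, since $1-e^{-\lambda}\ge\lambda/2$ for $\lambda\le1$. We obtain an exact sample of the set of events that occur, and examine $O(j_0+1)$ indices in expectation.

*(b) Conditioned layers.* The count $n$ of a stage is Poisson, and its marks are independent fair coins. So its success probability can be computed in time $O(m\ell)$. Given success or failure, we sample $n$ by inversion and then sample the marks. We sample each group given its mark by rejection, with two trials in expectation. The expected cost given $n$ is $O(\ell T+nd)$.

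For a good layer, we condition every stage on success. For a bad layer, we first draw the index of its first failed stage, which is a truncated geometric variable.

*Initial steps.* Sample $J$ using (a) and (2). If $J\ge1$, sample layer $J$ conditioned on being bad. Then sample the base, the rounds and the tags. The rates are explicit and sum in closed form, so tags can be drawn by inversion. Given all this, the layers $j>J$ are independent and conditioned on being good.

*Alarms.* Fix $j>J$ and condition on the counts, marks and directions of layer $j$. It has at most $n_j=4(K+1)mLj$ cuts. Run it on the input $0$, revealing the offsets in order. Let $o$ be the input of the current stage.

The offsets in $\mathcal O$ within distance $w$ of $\theta^To+W_j\mathbb Z$ have total length at most $2w$, while $|\mathcal O|\ge\tau W_j/4$. Enlarge this set, by a fixed rule, to a union of $O(1)$ intervals of probability exactly
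$$\pi_j=\min\{1,\ 8w/(\tau W_j)\}.$$
The cut raises an *alarm* if its offset falls in the enlarged set. Pad the sequence of alarm bits to length $n_j$ with independent coins of bias $\pi_j$. Each bit has conditional probability $\pi_j$ given the past. So the bits are independent of each other, and of the counts, marks and directions.

Suppose that no alarm is raised. By induction over the stages, every $v\in B(w)$ reaches the current stage as $o+v$. It then receives the same label as $o$, because $|\theta^Tv|\le w$. The labels of layer $j$ are thus constant on $B(w)$. If, in addition, no tag names one of its stages, omitting the layer does not change the partition. We keep all other layers.

*Sampling the kept layers.* Layer $j$ has an alarm with probability
$$1-(1-\pi_j)^{n_j}\le\tfrac83wj4^{-j}\le2w2^{-j}.$$
The expected number of tags naming it is at most $4w\cdot\frac23j4^{-j}$, which obeys the same bound. Use (a) to sample the set of layers with an alarm.

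For each kept layer, sample its counts, marks and directions by (b). Sample its alarm bits given whether any is set; the first alarm, if there is one, has a truncated geometric index. Finally, sample the offsets in order, each uniformly in its enlarged set or in the complement, according to its bit. This is the correct conditional law, because later bits are independent of earlier offsets.

*Cost.* Given $w$, the expected sum of the indices of the kept layers $j>J$ is at most
$$\sum_jj\min\{1,4w2^{-j}\}=O(\log^2w).$$
By (3), these layers have $\tilde O(Km)$ cuts in expectation. By Cauchy–Schwarz and (2), the expected number of cuts in layer $J$ is at most $\sum_j8^{-j/2}\,O(KmLj)=\tilde O(Km)$. The base has $O(mL)$ cuts in expectation.

Sampling the stages therefore costs $\tilde O(KT)$. The rounds contain $4\,\mathbb Ew=\tilde O(\kappa m/(\gamma\tau))$ hyperplanes in expectation, at cost $O(d)$ each.

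Given all counts, marks, alarms and tags, each direction in a stage is nonzero with probability at most $2\beta$, since each value of a mark has probability $1/2$. Evaluation spends $O(d)$ per nonzero cut, including the products with $P$ and $C$. Its expected cost is therefore $\tilde O(dKm\beta)$. ∎

### 2.6 The Final Anchored Mosaic LSH Scheme

A hash function is sampled as follows.

1. Sample the last bad index $J$, and layer $J$ if $J\ge1$.
2. Sample the base, which determines $w$.
3. Sample the recentering rounds and the tagged final round, restricted to $|s|\le2w$.
4. Sample the layers $j>J$ that have an alarm or a tag.

To hash $x$, run the base on $x$ and each stored layer on $v_0(x)$. Then run the rounds and concatenate all labels. Lemmas 2.5–2.7 give the following.

**Corollary 2.8.** *Under (F) and (E), the kernel $e^{-N(x-y)}$ has an LSH scheme on $\mathbb R^d$. Its expected evaluation time is $\tilde O(d(m\beta/\gamma+Q))$, and its expected sampling time is $\tilde O(T/\gamma+d\kappa m/(\gamma\tau))$.*

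The next two lemmas are proved in Appendices A and B.

**Lemma 2.9.** *For $1<p<2$, there is a $\mu$ with $N(u)=\|u\|_p/d$ that satisfies (F) and (E) with $\kappa=4/3$, $\gamma=\tau=1/4$, and*
$$m=\tilde O(d^p),\qquad m\beta=\tilde O(d),\qquad T=\tilde O(d^3),\qquad Q=\tilde O(d^{2-1/p}).$$

**Lemma 2.10.** *Let $\mu$ be a distribution on the Euclidean unit sphere with $\mathbb E\theta\theta^T=\mathrm{Id}/d$. Then (F) and (E) hold with $\beta=1$, $\kappa=\sqrt{2d}$, $Q=d^{3/2}$, and*
$$m=\tilde O(d),\qquad T=\tilde O(d^3),\qquad 1/\gamma=\tilde O(d/\Delta^2),\qquad 1/\tau=\tilde O(d/\Delta),$$
*where $\Delta=1$. If $\mu$ is uniform, one can take $\Delta=\Omega((d/\log d)^{1/4})$.*

**Proof of Theorem 1.2.** Apply Corollary 2.8 with Lemma 2.9 if $p<2$, and with the uniform case of Lemma 2.10 if $p=2$. In both cases $N$ is an explicit multiple of $\|\cdot\|_p$, so scaling the input gives bandwidth $\sigma$. Substituting the parameters gives the stated times. ∎

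**Proof of Theorem 1.3.** Collision indicators are positive definite, so (3) implies (1). The implication from (1) to (2) is classical [3].

Assume (2). By Lewis's theorem [9], a $d$-dimensional subspace of $L_1$ has a basis $\phi=(\phi_1,\ldots,\phi_d)$ with $\int\phi\phi^T/\|\phi\|_2=\mathrm{Id}$. Taking traces shows that $\|\phi\|_2/d$ is a probability density. Under this density, $\theta=\phi/\|\phi\|_2$ satisfies $\mathbb E\theta\theta^T=\mathrm{Id}/d$ and $\int|\phi^Tu|=d\,\mathbb E|\theta^Tu|$. This gives the stated representation. Hashing $Ux$ by Corollary 2.8 and Lemma 2.10 proves (3) and the time bounds. The sampler for $\theta$ is needed only for the latter. ∎

## 3 Applications to Kernel Density Estimation

Let $\mathbf k$ be a kernel from Theorem 1.2. For a finite dataset $V\subset\mathbb R^d$, put $\mathrm{KDE}_V(y)=|V|^{-1}\sum_{x\in V}\mathbf k(x,y)$. Both applications in [7] now extend to arbitrary data and queries.

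**Differentially private KDE.** Here the hash functions are published, so they should not depend on the range of the data. We treat $|V|$ as public and call two datasets neighbors if they differ in one point.

**Theorem 3.1.** *Let $\epsilon>0$ and $\alpha,\eta\in(0,1/2)$. Suppose $|V|\ge c\log(1/\eta)/(\alpha^2\epsilon)$ for a large absolute constant $c$. There is an $\epsilon$-differentially private release that estimates $\mathrm{KDE}_V(y)$ within $\alpha$ with probability at least $1-\eta$, for each $y\in\mathbb R^d$. The expected query time is $\tilde O(d^{3-1/p})\cdot\alpha^{-2}\log(1/\eta)$.*

*Proof.* We use the mechanism of [18]. Encode $h(x)$ as a sparse integer vector, using indicator vectors for the lists of hyperplanes. Draw a vector $a$ and a scalar $a_0$ with independent uniform entries in $[0,1)$. Let $\psi(x)=\pm1$ according to whether the fractional part of $a^Th(x)+a_0$ is below $1/2$. Distinct labels give pairwise independent fair signs, so $\mathbb E\psi(x)\psi(y)=\mathbf k(x,y)$.

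Release $r=\Theta(\alpha^{-2}\log(1/\eta))$ independent copies $\psi_i$. Also release their means over $V$, with independent Laplace noise of scale $2r/(\epsilon|V|)$ added; call these $F_i$. The vector of means has $\ell_1$-sensitivity at most $2r/|V|$, so the release is private.

Answer a query $y$ by $r^{-1}\sum_iF_i\psi_i(y)$. By the Hoeffding and Bernstein inequalities, with probability at least $1-\eta$ the error is at most $\alpha/2+O(\sqrt{r\log(1/\eta)}/(\epsilon|V|))\le\alpha$. ∎

**KDE with relative error.** Given an LSH scheme for $\sqrt{\mathbf k}$, hashing-based estimators [5, 1] approximate any value $\mathrm{KDE}_V(y)\ge\delta$ within a factor $1\pm\varepsilon$, with constant probability. A query uses $O(\varepsilon^{-2}\delta^{-1/2})$ hash and kernel evaluations. Theorem 1.2 with bandwidth $2\sigma$ gives the following.

**Theorem 3.2.** *This guarantee holds for all data and queries in $\mathbb R^d$, with expected query time $\tilde O(d^{3-1/p})\cdot\varepsilon^{-2}\delta^{-1/2}$.*

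## 4 Concluding Remarks and Open Questions

For exponential kernels of norms, positive definiteness is the only obstruction to exact hashing on $\mathbb R^d$. In particular, the bounded-region restriction of [7] is unnecessary for every $p\in(1,2]$.

We have not answered the other question in [7], whether the quadratic dependence on $d$ can be reduced. On cubes with $D/\sigma\le d^{1-1/p}$, the original mosaic LSH remains preferable. It would be interesting to obtain near-linear evaluation time for $1<p<2$.

## References

1. A. Backurs, P. Indyk, T. Wagner. Space and time efficient kernel density estimation in high dimensions. NeurIPS, 2019.
2. R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. arXiv:1407.8246.
3. J. Bretagnolle, D. Dacunha-Castelle, J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 1966.
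4. M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
5. M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS, 2017.
6. M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG, 2004.
7. B. Gorodissky, T. Wagner. Locality sensitive hashing for $p$-exponential kernels with applications to density estimation. arXiv:2610.05174.
8. M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016. arXiv:1308.1562.
9. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
10. S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.
11. J. Mecke, W. Nagel, V. Weiss. A global construction of homogeneous random planar tessellations that are stable under iteration. *Stochastics*, 2008.
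12. W. Nagel, V. Weiss. Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration. *Adv. Appl. Probab.*, 2005.
13. E. O'Reilly, N. Tran. Stochastic geometry to generalize the Mondrian process. arXiv:2002.00797.
14. C. Osborne, E. O'Reilly. The uniformly rotated Mondrian kernel. arXiv:2502.04323.
15. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
16. G. Samorodnitsky, M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
17. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
18. T. Wagner, Y. Naamad, N. Mishra. Fast private kernel density estimation via locality sensitive quantization. ICML, 2023.

## A Stable Directions: Proof of Lemma 2.9

Let $Z$ have independent entries with characteristic function $e^{-|t|^p}$. Put
$$M(\lambda)=\mathbb E[|Z_1|;|Z_1|\ge\lambda],\qquad M_0=M(0).$$
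Stability gives $\mathbb E|Z^Tu|=M_0\|u\|_p$. The stable tail asymptotic [16, Property 1.2.15] gives $M(\lambda)\sim c_p\lambda^{1-p}$ as $\lambda\to\infty$, for an explicit $c_p>0$.

Let $\bar Z$ have density $\|z\|_1/(dM_0)$ relative to the law of $Z$. By [7, Lemma 2.4], it can be sampled in expected time $O(d)$. Take $\theta=\bar Z/\|\bar Z\|_1$ and $\|\cdot\|_\circ=\|\cdot\|_\infty$. Then $N(u)=\mathbb E|Z^Tu|/(dM_0)=\|u\|_p/d$.

**Condition (F).** Let $A=\{\theta:\|\theta\|_\infty\ge7/8\}$. This set splits into $d$ equally likely classes, according to the position of the large coordinate. With $H=\sum_{i>1}|Z_i|$,
$$\beta=M_0^{-1}\,\mathbb E\big[\|Z\|_1;\ |Z_1|\ge7H\big]=\Theta\big(\mathbb E\,M(7H)\big).$$
By Markov's inequality, $H\le2dM_0$ with probability at least $1/2$. A Chernoff bound on the number of entries with $|Z_i|\ge1$ gives $H=\Omega(d)$ except with probability $e^{-\Omega(d)}$. Since $M$ is nonincreasing, $\beta=\Theta(d^{1-p})$.

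Choose $m=O(d^p\log d)$ with $m\ge(d/\beta)\ln(4d)$. Accept a group if it has a row in each class. The rejection probability is at most $de^{-m\beta/d}\le1/4$.

In an accepted group, select one row from each class and change its sign so that its large coordinate is positive. These rows form a matrix $\mathrm{Id}-E$, where each row of $E$ has $\ell_1$-norm at most $1/4$. Its inverse has $\ell_\infty$ operator norm at most $4/3$. Composing the inverse with the selection and sign changes gives $P$. This proves (F1), with $T=O(md+d^3)$.

For (F2), apply the same selection and sign changes to $\xi$, obtaining $\xi'\in\{\pm1\}^d$. Set $C\xi=\xi'/4$. The hypothesis gives $\xi'_i(v_i-(Ev)_i)\ge-1/4$, so $\xi'_iv_i\in[-1/2,1]$. Hence $|v_i-\xi'_i/4|\le3/4$.

**Condition (E).** Let $\lambda=cd^{1/p}$ for a large constant $c\ge M_0$, and put
$$b=M(\lambda)/(dM_0)=\Theta(d^{1/p-2}).$$
For $c$ large enough, the tail asymptotic provides an explicit $\tilde b$ with $b/\tilde b\in[7/8,1]$. Let $\varphi(z)=\mathrm{sgn}(z)\mathbf 1\{|z|\ge\lambda\}$, and take $f_i=\varphi(\bar Z_i)/\tilde b$.

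Then $\hat v=Y/(t\tilde b)$, where $Y_i=\sum\chi_{\theta,s}(v)\varphi(\bar Z_i)$. By (1) and the symmetry of the entries of $Z$,
$$\mathbb EY_i=\frac t{dM_0}\mathbb E[\varphi(Z_i)Z^Tv]=tbv_i.$$
Each $Y_i$ is a difference of two independent Poisson variables. Their means sum to
$$\frac t{dM_0}\mathbb E\big[|Z^Tv|;|Z_i|\ge\lambda\big]\le tb|v_i|+\frac td\Pr[|Z_i|\ge\lambda]\,\|v\|_p\le2tb\|v\|_\infty.$$
The last step uses $\Pr[|Z_i|\ge\lambda]\le M(\lambda)/\lambda$ and $M_0\|v\|_p\le\lambda\|v\|_\infty$.

Since $e^\eta-1-\eta\le\eta^2$ for $|\eta|\le1$, we get $\ln\mathbb Ee^{\eta(Y_i-tbv_i)}\le2\eta^2tb\|v\|_\infty$. Sum these exponential moments over all $i$ and both values $\eta=\pm1/32$. Jensen's inequality then gives
$$\mathbb E\|Y-tbv\|_\infty\le32\ln(2d)+tb\|v\|_\infty/16.$$
Finally, $\|\hat v-v\|_\infty\le\|Y/(tb)-v\|_\infty+\|v\|_\infty/8$. So (E) holds with $Q=32\ln(2d)/b$. ∎

## B Isotropic Directions: Proof of Lemma 2.10

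Take $\|\cdot\|_\circ=\|\cdot\|_2$, and let $A$ be the whole sphere.

**Condition (E).** Take $f=d\theta$. By (1), $\mathbb E\hat v=v$ and
$$\mathbb E\|\hat v-v\|_2^2=d^2N(v)/t\le d^{3/2}\|v\|_2/t.$$
Jensen's inequality and $\sqrt{ab}\le a/4+b$ give (E) with $Q=d^{3/2}$.

**Condition (F).** Let $m=\lceil8d\ln(16d)\rceil$. Accept $\Theta$ if
$$\frac m{2d}\,\mathrm{Id}\preceq\Theta^T\Theta\preceq\frac{2m}d\,\mathrm{Id}.$$
This can be checked by Cholesky factorization in time $\tilde O(d^3)$. By the matrix Chernoff bound [17, Theorem 1.1], the two inequalities fail with probabilities at most $de^{-m/(8d)}$ and $de^{-m/(3d)}$. These sum to at most $1/8$. The pseudoinverse of $\Theta$ satisfies (F1) with $\kappa=\sqrt{2d/m}\cdot\sqrt m=\sqrt{2d}$.

Suppose that every accepted group satisfies $\|\Theta v\|_1\ge\Delta\|v\|_2$ for all $v$. This holds for $\Delta=1$, since $m\ge2d$. Put
$$G=2m^2/d,\qquad \epsilon=\Delta^2/G,\qquad \tau=\Delta/(8m),\qquad C=\frac{\Delta}{2G}\Theta^T.$$
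For every sign vector $\xi$ we have $\|\Theta^T\xi\|_2^2\le G$. Consequently $\|\Theta v\|_1\le\sqrt G\|v\|_2$, and so $\epsilon\le1$.

Let $v,\xi$ be as in (F2), and put $\rho=\|v\|_2$. Then $\xi_i(\Theta v)_i\ge|(\Theta v)_i|-2\tau$ for each $i$. Summing gives $\xi^T\Theta v\ge\Delta(\rho-1/4)$. Therefore
$$\|v-C\xi\|_2^2\le\rho^2-\epsilon(\rho-\tfrac14)+\tfrac\epsilon4\le1-\tfrac\epsilon2.$$
The last step follows from convexity in $\rho$, by checking $\rho=0$ and $\rho=1$. So (F2) holds with $\gamma=\epsilon/4$.

**The uniform case.** Let $\omega=\sqrt{2\ln(8m^2)/d}$. Require in addition that distinct rows have inner products at most $\omega$ in absolute value. Each pair violates this with probability at most $2e^{-d\omega^2/2}$. The acceptance probability thus remains at least $3/4$, and the test still takes time $\tilde O(d^3)$.

Let $k=\lceil1/\omega\rceil$, and let $v$ be a unit vector. By Gershgorin's theorem, the Gram matrix of any $k$ rows has norm at most $2$. So the $k$ largest entries of $\Theta v$ in magnitude have squares summing to at most $2$, and every other entry has magnitude at most $\sqrt{2/k}$. The squares of those other entries sum to at least $m/(2d)-2\ge1$. Hence $\|\Theta v\|_1\ge\sqrt{k/2}$, and we may take $\Delta=\sqrt{k/2}=\Omega((d/\log d)^{1/4})$. ∎
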